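# A one-phase interior point method that finds local minimizers in smoothed quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hinder and Ye proved that their one-phase interior point method (IPM) stops after finitely many iterations with a first-order certificate of optimality, local infeasibility or unboundedness. We give a randomized variant that always produces one of these certificates, and prove a much stronger guarantee when the linear part of the objective carries Gaussian noise of size $\sigma$. If the active constraint gradients are linearly independent at feasible points, then with high probability the method stops within $T+\log_2\log_2(2/\epsilon)$ iterations, where $\epsilon$ is the optimality tolerance. The term $T$ does not depend on $\epsilon$. It is quasi-polynomial in the dimensions, $1/\sigma$, and bounds on the data and the conditioning of the constraints. It is polynomial when the number of constraints is fixed. For small $\epsilon$, the optimality certificate proves that a strict local minimizer lies within distance $\epsilon$. No convexity, second-order condition, strict complementarity or feasible starting point is assumed.

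## 1 Introduction

We study the nonlinear program

$$
\min_{x\in\mathbb R^n} f(x)+c^Tx\quad\text{s.t.}\quad a(x)\le 0, \tag{1}
$$

with smooth, possibly nonconvex $f:\mathbb R^n\to\mathbb R$ and $a:\mathbb R^n\to\mathbb R^m$, $m\ge1$. Call a KKT point a *nondegenerate local minimizer* if the active gradients are linearly independent, their multipliers are positive, and the Hessian of the Lagrangian is positive definite on their null space. Such a point is a strict local minimizer [13, Theorem 12.6].

Wächter and Biegler [17] showed that many infeasible-start IPMs can fail on nonconvex problems. The one-phase method of Hinder and Ye [8] avoids this failure by tying the constraint violation to the barrier parameter. Their main theorem states that it terminates with a first-order certificate. The theorem gives no iteration bound, and the point declared optimal may be a saddle point.

The known worst-case bounds are polynomial in $1/\epsilon$. Birgin et al. [3] prove such bounds for a two-phase method. Hinder and Ye [9] find an approximate Fritz John point with $O(\epsilon^{-7/4})$ trust-region steps. Jiang et al. [10] obtain the same exponent with a first-order method, given a strictly feasible start and linearly independent active gradients (LICQ). Li and Milz [12] prove an $O(\epsilon^{-2})$ bound for infeasible starts under a feasibility-reduction condition.

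A worst-case running time polynomial in $n$ and $\log(1/\epsilon)$ is unlikely. Computing a KKT point of a quadratic over a box is CLS-complete [7], and approximating a local minimizer of a quadratic over a polytope is NP-hard [1].

On the other hand, IPMs converge quadratically near a nondegenerate local minimizer [18], and nondegeneracy is generic [16]. These facts do not say when the fast convergence begins. There may be exponentially many KKT points, and an algorithm may be drawn to a badly conditioned one. For linear programming, Spielman and Teng [15] and Dunagan, Spielman and Teng [5] control the conditioning through smoothed analysis [14], in which an arbitrary instance is slightly perturbed. We know of no comparable result for general nonconvex programs.

Our contribution is such a result (Theorem 1). Only $c$ is perturbed. Let $P$ bound the dimensions, the data, the LICQ constant and $1/\sigma$. For a fixed infeasibility tolerance, with probability at least $1-1/P$ our method stops within

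$$
P^{\,O\left(1+\frac{\log\min\{m,n\}}{\log\log P}\right)}+\log_2\log_2(2/\epsilon)
$$

iterations. For small $\epsilon$ it then returns an infeasibility certificate, an unboundedness certificate, or a verified $\epsilon$-approximation of a nondegenerate local minimizer. This is a minimizer for the given cost $c$: the algorithm does not get to choose the perturbation.

The method adds many tiny random vectors to $c$ and removes them one at a time, recentering after each removal. Because $c$ is itself random, the resulting costs are almost a random walk. The barrier value is then a supermartingale whose total expected decrease is bounded. Flat directions and large movements of the iterate cause a large expected decrease, so both are rare. A counting argument over several scales then gives strict complementarity.

Choosing the best stored point under a perturbed linear cost is an idea from online learning [11], where random-walk perturbations also appear [4]. The use of random costs to separate competing solutions goes back to isolation lemmas; see [2]. Our counting step weighs a union bound against the rank of a linear system, as in the smoothed analysis of local search for maximum cut [6].

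Section 2 describes the algorithm, Section 3 analyzes it, and Section 4 discusses its limits. The lemmas are proved in Appendix A.

**Notation.** The norm $\|\cdot\|$ is Euclidean or spectral, $e$ is the all-ones vector, and $S=\operatorname{diag}(s)$. The Jacobian of $a$ is $\nabla a$, and a subscript $I$ selects entries or rows. We count one *iteration* for each point at which $f$, $a$ and their first two derivatives are evaluated. We use exact real arithmetic, with logarithms, Gaussian samples and symmetric eigendecompositions available. All other work is polynomial in $n$, $m$ and the number of iterations.

## 2 A randomized one-phase algorithm

For $\mu>0$, call $x$ *interior* if $a(x)<\mu e$. At an interior point set

$$
s=\mu e-a(x),\qquad y=\mu S^{-1}e,\qquad \psi_\mu(x)=f(x)-\mu\sum_i\log s_i .
$$

Thus $a(x)+s=Sy=\mu e$, which is the invariant of [8] with weight vector $e$. We have $\nabla\psi_\mu=\nabla f+\nabla a^Ty$ and

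$$
\nabla^2\psi_\mu=\nabla^2f+\sum_i y_i\nabla^2a_i+\sum_i\frac{y_i}{s_i}\nabla a_i\nabla a_i^T. \tag{2}
$$

The input consists of tolerances $\epsilon_{\rm opt},\epsilon_{\rm inf}\in(0,1)$, a radius $R\ge1$, the bound $L$ of Assumption 1 below, and a point $x_{\rm in}$ with $\|x_{\rm in}\|_\infty<R$. We put $\mu_{\rm in}=1+\max\{0,\max_i a_i(x_{\rm in})\}$.

### 2.1 Termination criterion

The optimality, infeasibility and unboundedness tests for $(x,s,y)$ with $s,y\ge0$ are

$$
\max\{\|\nabla f(x)+c+\nabla a(x)^Ty\|_\infty,\ \|Sy\|_\infty,\ \|a(x)+s\|_\infty\}\le\epsilon_{\rm opt}, \tag{3}
$$

$$
a(x)^Ty>0,\qquad \frac{\|\nabla a(x)^Ty\|_1}{a(x)^Ty}\le\epsilon_{\rm inf},\qquad \frac{\|\nabla a(x)^Ty\|_1+s^Ty}{\|y\|_1}\le\epsilon_{\rm inf}, \tag{4}
$$

$$
\|x\|_\infty\ge R,\qquad a(x)\le\mu_{\rm in}e. \tag{5}
$$

Test (3) is stricter than its counterpart in [8], since it is not scaled by the multipliers. Test (4) is theirs with the two tolerances set equal. Test (5) is their test for diverging iterates, with $R=1/\epsilon_{\rm unbd}$.

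### 2.2 Stabilization and aggressive steps

Stabilization steps keep $\mu$ fixed. Given a cost vector $u$, let $F(x)=\psi_\mu(x)+u^Tx$. The routine **Center**$(u)$ repeats the following.

1. If (4) or (5) holds, stop the entire algorithm.
2. Let $g=\nabla F(x)$. If $\|g\|\le\mu$, return $x$.
3. Move to $x^+=x-\alpha g/\|g\|$, using the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ for which $x^+$ is interior and $F(x^+)\le F(x)-\alpha\|g\|/2$.

An aggressive step toward a target $\bar\mu$ keeps $x$ fixed and sets

$$
\mu\gets\max\{\bar\mu,\ \mu-\tfrac12\min_i s_i\}. \tag{6}
$$

### 2.3 Crossover

As in finite termination for linear programming [19], we finish by guessing the active set. At an interior point define

$$
I=\{i:s_i\le\mu^{1/3}\},\qquad
p_i=\begin{cases}y_i,&i\in I\\0,&i\notin I,\end{cases}\qquad
v_i=\begin{cases}p_i,&i\in I\\-a_i(x),&i\notin I.\end{cases} \tag{7}
$$

We call $v_i$ the *margin* of constraint $i$. The KKT equations for active set $I$ and cost $u$, and their Jacobian, are

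$$
G_I(x,q;u)=\begin{pmatrix}\nabla f(x)+u+\nabla a_I(x)^Tq\\ a_I(x)\end{pmatrix},\qquad
J_I(x,q)=\begin{pmatrix}W&\nabla a_I(x)^T\\ \nabla a_I(x)&0\end{pmatrix},
$$

where $W=\nabla^2f(x)+\sum_{i\in I}q_i\nabla^2a_i(x)$.

Let $z=(x,p_I)$. The *crossover test* requires that $J_I(z)$ have $n$ positive and $|I|$ negative eigenvalues, and that

$$
4\beta\Lambda\tau\le1,\qquad \min_i v_i>2L\tau, \tag{8}
$$

where

$$
\beta=\max\{1,\|J_I(z)^{-1}\|\},\qquad \Lambda=L(1+\|p\|_1+3m),\qquad \tau=2\beta\|G_I(z;c)\|.
$$

If the test holds, we take $\lfloor\log_2\log_2(2/\epsilon_{\rm opt})\rfloor$ Newton steps on $G_I(\cdot\,;c)=0$ from $z$. From the resulting $(x,q)$ we output $x$, with $(s_i,y_i)=(0,q_i)$ for $i\in I$ and $(s_i,y_i)=(-a_i(x),0)$ otherwise.

### 2.4 The algorithm

**Algorithm 1.** For $j=1,2,\dots$ and $i=1,\dots,j$, run the following *trial* with $\bar\mu=2^{-j}$ and $A=2^{-i}$.

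- **A.1** *Draw the costs.* Set $r=\bar\mu^3$ and $N=A/r^2$. Independently draw $K$ uniformly from $\{N+1,\dots,2N\}$ and $\xi_1,\xi_2,\dots$ from $\mathcal N(0,r^2\mathrm{Id})$. Set
$$c_k=c-\sum_{l=k+1}^K\xi_l,\qquad 0\le k\le K.$$
If $\|c_k-c\|>1$ for some $k$, reset every $c_k$ to $c$.
- **A.2** *Reduce $\mu$.* Start from $(x_{\rm in},\mu_{\rm in})$ and call Center$(c_0)$. While $\mu>\bar\mu$, apply (6) and call Center$(c_0)$. Call the result $x_0$, and set $X=\emptyset$.
- **A.3** *Restore the cost.* For $k=1,\dots,K$:
  - Let $d$ be a unit eigenvector for the least eigenvalue of $\nabla^2\psi_\mu(x_{k-1})$.
  - Add to $X$ the point $x_{k-1}$ and those of the two *probes* $x_{k-1}\pm(r/A^2)d$ that are interior.
  - Call Center$(c_k)$ from a minimizer of $\psi_\mu(x)+c_k^Tx$ over $X$. Call the result $x_k$.
- **A.4** If $x_K$ passes the crossover test, perform the crossover and stop.
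- **A.5** If $\bar\mu\le\epsilon_{\rm opt}$, stop and output $x_K$ with its $s$ and $y$.

Ties are broken by fixed measurable rules. The algorithm uses only the sum $f(x)+c^Tx$. It does not need to know the noise, its size, or the LICQ constant.

## 3 Theoretical justification

Assumption 1 is in force throughout. Assumption 2 is used only for the smoothed bound.

**Assumption 1.** The functions $f,a_1,\dots,a_m$ are twice continuously differentiable. On $\Omega=\{x:\|x\|_\infty\le R+1\}$, their values, gradients and Hessians have norm at most $L\ge1$, and their Hessians are $L$-Lipschitz.

**Assumption 2.** There is $\kappa\ge1$ with the following property. If $\|x\|_\infty\le R$ and $a(x)\le e/\kappa$, then $\|\nabla a(x)^Tq\|\ge\|q\|/\kappa$ for every $q$ supported on $\{i:a_i(x)\ge-1/\kappa\}$.

By compactness, such a $\kappa$ exists exactly when LICQ holds at every feasible point with $\|x\|_\infty\le R$. In particular it exists for every infeasible problem. A similar constant appears in [10].

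### 3.1 Justification of the crossover test

**Lemma 1.** *If the crossover test holds, the crossover output has $s,y\ge0$, satisfies (3), and lies within $\epsilon_{\rm opt}$ of a nondegenerate local minimizer of (1).*

The proof, a standard Newton–Kantorovich argument, is in Section A.1.

### 3.2 Convergence of stabilization and aggressive steps

**Lemma 2.** *Let $Q=\max\{2,n,m,L,R,\|c\|,1/\epsilon_{\rm inf},1/\bar\mu\}$. For every outcome of the random choices, lines A.1–A.3 of a trial take at most $Q^{O(1)}$ iterations, with an absolute exponent.*

The proof is in Section A.2. Its line search estimate follows [9, Section 2].

### 3.3 Nondegeneracy along the random walk

Suppose Assumption 2 holds and $0<\sigma\le1$. Fix

$$
P\ge\max\{16,n,m,L,R,\kappa,1/\sigma\},\qquad D=1+\left\lfloor\frac{\log\min\{m,n\}}{\log\log_2P}\right\rfloor. \tag{9}
$$

We single out one trial. Let $A$ be the largest power of two not exceeding $P^{-10}$. Let $B$ be the smallest power of two that is at least $P^{C_0}$, for an absolute constant $C_0$. For $0\le j\le D$ put

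$$
\ell_j=B^{-2j-1},\quad \rho_j=B^{-2j-2},\quad \nu=\rho_D^2,\quad \mu=\bar\mu=\nu^3,\quad h_j=\rho_j^2/r^2. \tag{10}
$$

We write $O^*(t)$ for a quantity of norm at most $P^Ct$, where $C$ is absolute and **independent of $C_0$**. We choose $C_0$ last, so large that $B$ dominates the finitely many fixed powers of $P$ that occur. In particular $\mu\le A$, and the $h_j$ are integers with $\sum_jh_j\le N$.

We first analyze a *forward process*. Here $c_0\sim\mathcal N(0,\sigma^2\mathrm{Id})$ is independent of the $\xi_k$, and $c_k=c_{k-1}+\xi_k$ for $1\le k\le3N$. Lines A.2 and A.3 are run with these costs up to time $3N$. Tests (4) and (5) do not involve $c$, so $x_k$ is determined by the history $\mathcal F_k$ of $c_0,\dots,c_k$.

Call time $k$ *live* if $\|c_0\|,\dots,\|c_k\|\le P^3$ and $x_0,\dots,x_k$ are computed without triggering (4) or (5). Call it *good* if also $\lambda_{\min}(\nabla^2\psi_\mu(x_k))>A^2$. At a live time, let $I_k,p_k,v_k$ be given by (7), and let $z_k=(x_k,(p_k)_{I_k})$.

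**Lemma 3.** *At a live time the margins are positive, $\|y\|_\infty\le P^5$, and $G_{I_k}(z_k;c_k)=O^*(\nu)$. At a good time, $J_{I_k}(z_k)$ has $n$ positive and $|I_k|$ negative eigenvalues, and its inverse is $O^*(1)$.*

The proof is in Section A.3. The next lemma says that most live times are good, and that the iterate usually moves at most a polynomial factor farther than the cost does. This factor is the same at every scale.

**Lemma 4.** *Let $k$ be independent of the forward process and uniform on $N$ consecutive integers in $[1,2N]$.*

1. *The probability that $k$ is live but not good is at most $P^{-3}$.*
2. *Suppose these integers are all at least $h_j$. The probability that $k$ is live and the following inequality fails is at most $P^{-3}$:*

$$
\|x_k-x_{k-h_j}\|+\|c_k-c_{k-h_j}\|\le P^{20}\rho_j. \tag{11}
$$

The proof is in Section A.4.

It remains to bound the margins from below. A union bound over all active sets would lose a factor $2^m$. However, over a short time only constraints with small margins can change status. We use this to reduce their number in stages. At a live time, let $n_k(\ell)=|\{i:v_{k,i}\le\ell\}|$.

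**Lemma 5.** *Fix $j<D$ and a time $k$ with $h_j\le k\le 2N$. The probability that $k$ is good, (11) holds, and*

$$
n_k(\ell_{j+1})>\frac{n_{k-h_j}(\ell_j)}{\log_2P}
$$

*is at most $P^{-3}$.*

The proof is in Section A.5.

### 3.4 Main result

**Theorem 1.** *There is an absolute constant $C$ for which the following hold under Assumption 1.*

**(a)** *For every $c$ and every outcome of its random choices, Algorithm 1 stops at a point satisfying (3), (4) or (5) within*

$$
\left(\frac{nmLR(2+\|c\|)}{\epsilon_{\rm opt}\,\epsilon_{\rm inf}}\right)^{C}
$$

*iterations. If it stops on line A.4, its output is within $\epsilon_{\rm opt}$ of a nondegenerate local minimizer of (1).*

**(b)** *Suppose also that Assumption 2 holds and $c\sim\mathcal N(0,\sigma^2\mathrm{Id})$ with $0<\sigma\le1$. Let $P$ and $D$ satisfy (9). With probability at least $1-1/P$ over $c$ and the random choices, Algorithm 1 stops within*

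$$
\left(P^D/\epsilon_{\rm inf}\right)^{C}+\log_2\log_2(2/\epsilon_{\rm opt})
$$

*iterations. On the same event, if $\epsilon_{\rm opt}\le P^{-CD}$, it stops with (4), with (5), or on line A.4.*

*Proof.* (a) The output of line A.5 satisfies (3), because $c_K=c$ and each residual is at most $\bar\mu$. Hence only trials with $\bar\mu>\epsilon_{\rm opt}/2$ are run. Lemmas 1 and 2 give the claim.

(b) First consider the forward process, with an independent $K$ uniform on $\{N+1,\dots,2N\}$. Let $\mathcal S$ be the event that

- $\|c_K\|\le P^3$ and $\max_{k\le K}\|c_k-c_K\|\le1$, and
- lines A.2–A.4, run with costs $c_0,\dots,c_K$ and with $c=c_K$, stop the algorithm.

Doob's maximal inequality gives

$$
\Pr\Big[\max_{k\le3N}\|c_k\|>P^3\Big]\le\frac{n(\sigma^2+3A)}{P^6},\qquad
\Pr\Big[\max_{k\le K}\|c_k-c_K\|>1\Big]\le2nA.
$$

Both bounds are at most $P^{-3}$.

Put $k_D=K$ and $k_j=k_{j+1}-h_j$ for $j<D$. Apply Lemma 4(1) at each $k_j$. Apply Lemma 4(2), and Lemma 5 conditionally on $K$, at each $k_{j+1}$ with scale $j$. Outside an event of probability $(3D+3)P^{-3}$, the two cost bounds hold and one of two things happens. Either (4) or (5) is triggered by time $K$, or every $k_j$ is good and

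$$
n_K(\ell_D)\le n_{k_0}(\ell_0)/(\log_2P)^D .
$$

Consider the second case. Every constraint counted by $n_{k_0}(\ell_0)$ has $a_i(x_{k_0})\ge-1/\kappa$. Their gradients are therefore independent, so $n_{k_0}(\ell_0)\le\min\{m,n\}$. By (9), $n_K(\ell_D)<1$, and thus every margin at time $K$ exceeds $\ell_D$.

Lemma 3 gives the required eigenvalue signs, as well as $\beta,\Lambda=O^*(1)$ and $\tau=O^*(\nu)$. Since $\nu=\ell_D^2/B^2$, condition (8) holds. Hence

$$
\Pr[\mathcal S]\ge1-(3D+3)P^{-3}
$$

for the forward process.

Now consider the actual trial with parameters (10), and suppose its random choices are drawn in advance. Before any reset, it has $c_0=c-\sum_{l\le K}\xi_l$ and $c_k=c_{k-1}+\xi_k$. Conditionally on $K$ and the $\xi_l$, the law of $c_0$ is that of the forward process shifted by $-\sum_{l\le K}\xi_l$. By Pinsker's inequality, the two joint laws of $(c_0,\xi_1,\dots,\xi_{3N},K)$ are at total variation distance at most

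$$
\frac1{2\sigma}\,\mathbb E\Big\|\sum_{l\le K}\xi_l\Big\|\le\frac{\sqrt{2nA}}{2\sigma}\le P^{-3}.
$$

The event $\mathcal S$ is a function of these variables. For the actual trial it therefore has probability at least $1-(3D+4)P^{-3}\ge1-1/P$.

On $\mathcal S$ there is no reset, $\|c\|\le P^3$, and the algorithm stops in this trial or earlier. Every trial it runs has $\bar\mu\ge B^{-12(D+1)}=P^{-O(D)}$, and at most one crossover is performed. Lemma 2 gives the iteration bound. Finally, none of these trials can stop on line A.5 if $\epsilon_{\rm opt}<B^{-12(D+1)}$. ∎

The theorem applies in particular to the CLS-complete problem of [7].

**Corollary 2.** *Let $f$ be a quadratic in $n\ge4$ variables with coefficients in $[-1,1]$. Let $\sigma,\delta,\epsilon\in(0,1)$ and $c\sim\mathcal N(0,\sigma^2\mathrm{Id})$. With probability at least $1-\delta$, a point within $\epsilon$ of a strict local minimizer of $f(x)+c^Tx$ over $[0,1]^n$ can be found in*

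$$
\big(n/(\sigma\delta)\big)^{O(\log n/\log\log n)}+O\big(n^3\log\log(4/\epsilon)\big)
$$

*real arithmetic operations.*

*Proof.* Take $x_{\rm in}=e/2$, $R=\kappa=3$, $\epsilon_{\rm inf}=1/2$ and $L=n^{O(1)}$. Take the least $P\ge1/\delta$ allowed by (9), and $\epsilon_{\rm opt}=\min\{\epsilon,P^{-CD}\}$. All interior points lie in $(-1,2)^n$, so (5) never holds. By linearity of $a$,

$$
a(x)^Ty\le(\nabla a^Ty)^T(x-x_{\rm in})\le\tfrac32\|\nabla a^Ty\|_1,
$$

so (4) never holds. Apply Theorem 1. ∎

## 4 Conclusion and avenues for improvement

For a modified one-phase method, Theorem 1 replaces finite termination by an iteration bound, and in the smoothed setting replaces first-order optimality by local optimality. The new content is part (b). Part (a) shows that the original guarantee is kept, and does not compete with the exponents of [3, 9, 10]. If line A.4 is deleted, part (a) does not use Lipschitz continuity of the Hessians, and so holds for all twice continuously differentiable data.

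The exponents are large, and we make no claim of practical efficiency. The dependence on $1/\epsilon_{\rm inf}$ remains polynomial. The bound is polynomial in $P$ when $\min\{m,n\}\le(\log P)^{O(1)}$, but only quasi-polynomial in general. This loss comes entirely from iterating Lemma 5, and we do not know whether it is necessary.

The constant $\kappa$ appears because badly conditioned constraints can cancel noise in the cost. For a quadratic $q$ and $0<\eta\le1$, consider minimizing $t$ subject to $\eta^2q(x/\eta)\le\eta^2t$ and $0\le x\le\eta e$. Assumption 1 holds uniformly in $\eta$. After adding $c^Tx+c't$ with $|c'|<1$, the problem is equivalent to minimizing $q(u)+\eta c^Tu/(1+c')$ over the unit cube. The noise has thus shrunk by the arbitrary factor $\eta$. Whether perturbing the constraints as well removes the need for Assumption 2 is left open.

## Appendix A. Convergence proofs for Algorithm 1

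We use the following fact [13, Theorem 16.3]. If $\nabla a_I$ has full row rank, the inertia of $J_I$ is that of $W$ restricted to $\ker\nabla a_I$, plus $|I|$ positive and $|I|$ negative eigenvalues. Note also that $J_I$ can be nonsingular only if $\nabla a_I$ has full row rank.

### A.1 Proof of Lemma 1

Write $G=G_I(\cdot\,;c)$ and $J=J_I$. On the unit ball around $z$, the primal variable lies in $\Omega$ and the multiplier has $1$-norm at most $\|p\|_1+\sqrt m$. Hence $J$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz on this ball. By (8), $\tau\le1/4$.

If $\|z'-z\|\le2\tau$, then $\|J(z')-J(z)\|\le1/(2\beta)$. So $J(z')$ has the same inertia as $J(z)$, and $\|J(z')^{-1}\|\le2\beta$. By (8), the multipliers in $z'$ are positive and the constraints outside $I$ hold strictly.

The map $z'\mapsto z'-J(z)^{-1}G(z')$ is a $\frac12$-contraction on the ball of radius $\tau$ around $z$, and it moves $z$ by at most $\tau/2$. It therefore has a fixed point $z^*$ in that ball, and $G(z^*)=0$. By the inertia formula, $z^*$ gives a nondegenerate local minimizer.

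Let $E_t$ be the distance to $z^*$ after $t$ Newton steps. Then $E_0\le\tau$, and by induction $E_{t+1}\le\beta\Lambda E_t^2\le E_t/4$. Thus all iterates stay within $2\tau$ of $z$, and $\beta\Lambda E_t\le4^{-2^t}$. For $t=\lfloor\log_2\log_2(2/\epsilon_{\rm opt})\rfloor$, both $E_t$ and the residual $\|G\|\le\Lambda E_t$ are at most $\epsilon_{\rm opt}$. The output has $Sy=0$, so (3) holds. ∎

### A.2 Proof of Lemma 2

Here *polynomial* means at most $Q^{O(1)}$. Throughout the trial, $\bar\mu\le\mu\le\mu_{\rm in}\le1+L$. All evaluated points lie in $\Omega$, since steps and probes have length at most one. Every cost $u$ that is used satisfies $\|\nabla f+u\|\le H:=L+\|c\|+1$. Put

$$
\theta=\frac{\epsilon_{\rm inf}\bar\mu}{4\sqrt n},\qquad
Y=\max\left\{\frac{2m\mu_{\rm in}}{\epsilon_{\rm inf}},\frac{H+\mu_{\rm in}}\theta\right\},\qquad
\theta'=\min\left\{\frac\theta2,\frac{\bar\mu}{1+Y}\right\}.
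$$

*Large multipliers.* Suppose $\|y\|_1\ge Y$. Then

$$
a^Ty=\mu(\|y\|_1-m)\ge\bar\mu\|y\|_1/2,\qquad s^Ty=m\mu\le\epsilon_{\rm inf}\|y\|_1/2 .
$$

So if (4) fails, then $\|\nabla a^Ty\|_1>\epsilon_{\rm inf}\bar\mu\|y\|_1/2$, which gives

$$
\|g\|>2\theta\|y\|_1-H\ge\theta\|y\|_1>\mu .
$$

Consequently every point returned by Center has $\|y\|_1<Y$, and hence $s_i\ge\bar\mu/Y$ for all $i$. Also, whenever a stabilization step is taken, $\|g\|\ge\theta'\omega$, where $\omega=1+\|y\|_1$.

*One stabilization step.* We have $s_i\ge\bar\mu/\omega$. Within distance $\bar\mu/(2L\omega)$ of $x$, no slack falls below half its value, and (2) has norm at most $6L^2\omega^2/\bar\mu$. The line search therefore accepts every $\alpha\le\theta'\bar\mu/(6L^2\omega)$. It follows that the step decreases $F$ by at least $\theta'^2\bar\mu/(24L^2)$.

*One call to Center.* Slacks are at most $1+2L$, so each term of $F$ is bounded below by minus a polynomial. The initial value of $F$ is polynomial, for the following reasons.

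- The first call starts with $s\ge e$.
- A call after (6) starts with $s\ge\bar\mu e/(2Y)$.
- A call in line A.3 starts with a value at most $F(x_{k-1})$.

So each call takes polynomially many steps. The same bounds show that each $-\log s_i$, and hence $\log\omega$, stays polynomially bounded above. Thus every line search has polynomial length.

Finally, there are at most $1+2\mu_{\rm in}Y/\bar\mu$ aggressive steps, and $K\le2\bar\mu^{-6}$. ∎

### A.3 Proof of Lemma 3

Drop the subscript $k$ from $x,I,p,z$. For $i\in I$ we have $|a_i(x)|\le\nu\le1/\kappa$. For $i\notin I$ we have

$$
-a_i(x)>\nu-\mu>0,\qquad y_i\le\nu^2,\qquad y_i/s_i\le\nu .
$$

In particular the margins are positive. Since Center returned $x$,

$$
\|\nabla f(x)+c_k+\nabla a(x)^Tp\|\le\mu+mL\nu^2 .
$$

Thus $G_I(z;c_k)=O^*(\nu)$. Assumption 2 gives $\|p\|\le\kappa(L+P^3+1+mL)\le P^5$, and so $\|y\|_\infty\le P^5$.

Suppose the time is good. For $d\in\ker\nabla a_I(x)$, equation (2) gives

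$$
d^TWd\ge(A^2-mL\nu^2-mL^2\nu)\|d\|^2\ge\tfrac12A^2\|d\|^2 .
$$

The inertia claim follows.

To bound the inverse, suppose $J_I(z)(d,q)=(b_1,b_2)$. Write $d=d_1+d_2$, with $d_1\in\ker\nabla a_I(x)$ and $d_2$ orthogonal to this space. Then

$$
\|d_2\|\le\kappa\|b_2\|,\qquad
\|d_1\|\le2A^{-2}(\|b_1\|+\|W\|\|d_2\|),\qquad
\|q\|\le\kappa(\|b_1\|+\|W\|\|d\|).
$$

Since $W$ and $A^{-1}$ are $O^*(1)$, so is $J_I(z)^{-1}$. ∎

### A.4 Proof of Lemma 4

*The supermartingale.* Let $F_k(x)=\psi_\mu(x)+c_k^Tx$. Let $X_k$ consist of the points $x_l$ and their interior probes, over all live $l\le k$.

If time $0$ is not live, set $V_k=0$ and $x_k=0$ for all $k$. This event lies in $\mathcal F_0$ and contributes nothing to the expectations below. Otherwise, at each time $k$ that is not live, define $x_k$ to be a minimizer of $F_k$ over $X_{k-1}$. Put $V_k=F_k(x_k)$. Since Center never increases its objective, at all times

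$$
x_k\in X_k\subseteq X_{k+1},\qquad V_{k+1}\le\min_{x\in X_k}F_{k+1}(x). \tag{12}
$$

As $\mathbb E[F_{k+1}(x_k)\mid\mathcal F_k]=V_k$, it follows that

$$
Z_k:=V_k-\mathbb E[V_{k+1}\mid\mathcal F_k]\ge0 .
$$

By Lemma 3, $s_i\ge\mu P^{-5}$ at live times. Hence

$$
V_0\le L+P^3\sqrt nR+m(1+5\log P)\le2P^5 .
$$

At interior points of $\Omega$ we have $\psi_\mu\ge-L-m\log(1+L)$. Also $\mathbb E\|c_{3N}\|\le2\sqrt n$. Thus $\mathbb EV_{3N}\ge-P^5$, and

$$
\sum_{k<3N}\mathbb EZ_k\le P^6. \tag{13}
$$

Both parts use the following inequality, valid for $t\in\mathbb R$ and $\chi\sim\mathcal N(0,w^2)$:

$$
\mathbb E|t+\chi|\ge\mathbb E|\chi|=w\sqrt{2/\pi}. \tag{14}
$$

*Part 1.* Suppose a given time $k$ is live but not good. Let $d$ be the eigenvector used for its probes, and put $b=r/A^2=O^*(\mu^3)$. Within distance $b$ of $x_k$ all slacks are at least $\mu P^{-5}/2$. So both probes are interior, and by (2) the Hessian has Lipschitz constant $O^*(\mu^{-2})$ there. Using the better probe in (12) gives

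$$
V_{k+1}\le V_k+\xi_{k+1}^Tx_k-b\,\big|d^T(\nabla F_k(x_k)+\xi_{k+1})\big|+\tfrac12A^2b^2+O^*(b^3/\mu^2).
$$

By (14) and $r=\mu^3$,

$$
Z_k\ge\frac{r^2}{A^2}\left(\sqrt{2/\pi}-\tfrac12-O^*(\mu)\right)\ge\frac{r^2}{4A^2}.
$$

By (13), the expected number of such times is at most $4A^2P^6/r^2$. Dividing by $N=A/r^2$ gives $4AP^6\le P^{-3}$.

*Part 2.* Write $h=h_j$ and $\rho=\rho_j$, and fix $k\in[h,2N]$. By (12),

$$
V_{k+h}\le\tfrac12\big(F_{k+h}(x_{k-h})+F_{k+h}(x_k)\big)-\tfrac12\big|F_{k+h}(x_k)-F_{k+h}(x_{k-h})\big| .
$$

The first term has expectation $\frac12(\mathbb EV_{k-h}+\mathbb EV_k)\le\mathbb EV_{k-h}$. Given $\mathcal F_k$, the difference in the second term is Gaussian with standard deviation $\rho\|x_k-x_{k-h}\|$. By (14),

$$
\tfrac13\rho\,\mathbb E\|x_k-x_{k-h}\|\le\mathbb EV_{k-h}-\mathbb EV_{k+h}=\sum_{l=k-h}^{k+h-1}\mathbb EZ_l .
$$

Now average over the $N$ values of $k$. Each $\mathbb EZ_l$ appears at most $2h$ times, and $h/N=\rho^2/A$. For the random time $k$, (13) therefore gives

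$$
\mathbb E\|x_k-x_{k-h}\|\le6P^6\rho/A\le12P^{16}\rho .
$$

Since $\mathbb E\|c_k-c_{k-h}\|\le\sqrt n\rho$, the left side of (11) has expectation at most $P^{17}\rho$. Markov's inequality completes the proof. ∎

### A.5 Proof of Lemma 5

Write $\rho=\rho_j$, $\ell=\ell_j=B\rho$ and $\ell'=\ell_{j+1}=\rho/B$. Condition on $\mathcal F_{k-h_j}$. We may assume that time $k-h_j$ is live.

Let $x,p,v,I^-$ be the quantities at time $k-h_j$, and let $x',p',v',I'$ be those at time $k$. The increment $\zeta=c_k-c_{k-h_j}$ has conditional law $\mathcal N(0,\rho^2\mathrm{Id})$. Let $\mathcal E$ be the event in the lemma, and put

$$
\mathcal A=\{i:a_i(x)\ge-1/\kappa\},\qquad U=\{i:v_i\le\ell\},\qquad t=1+\lfloor|U|/\log_2P\rfloor .
$$

Then $I^-\cup U\subseteq\mathcal A$.

*Step 1: only constraints in $U$ can change status.* Suppose $\mathcal E$ occurs. For $i\in I'$ we have $|a_i(x)|\le\nu+LP^{20}\rho\le1/\kappa$. Thus $p'-p$ is supported on $\mathcal A$. Subtracting the two stationarity residuals in Lemma 3 and using (11) gives

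$$
\nabla a(x)^T(p'-p)=O^*(\rho).
$$

By Assumption 2, $p'-p=O^*(\rho)$. So each $p_i$ and each $a_i$ changes by at most $\ell/4$ between the two times.

Take $i\notin U$. If $i\in I^-$, then $p_i'>3\ell/4$, so $i\in I'$. If $i\notin I^-$, then $-a_i(x')>3\ell/4>\nu$, so $i\notin I'$. In both cases $v_i'>\ell'$.

Therefore $\mathcal E$ is covered by the events

$$
\mathcal E_{I,T}=\mathcal E\cap\{I'=I,\ 0<v_i'\le\ell'\text{ for all }i\in T\},
$$

where $I$ agrees with $I^-$ outside $U$, and $T\subseteq U$ has $t$ elements. There are at most $4^{|U|}\le P^{2t}$ such pairs. The list of pairs is fixed by the conditioning, and each satisfies $I\cup T\subseteq\mathcal A$.

*Step 2: for a fixed pair, the margins are almost affine in $\zeta$.* Let $z=(x,p_I)$, $z'=(x',p_I')$ and $J=J_I(z)$. The matrix $J$ is fixed by the conditioning.

On $\mathcal E_{I,T}$ we have $z'-z=O^*(\rho)$, and Lemma 3 gives $J_I(z')^{-1}=O^*(1)$. Since $J-J_I(z')=O^*(\rho)$, either $J^{-1}$ exists and is $O^*(1)$, or the event is empty. Assume the former.

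On the event, $G_I(z';c_k)=O^*(\nu)$ and $\nu\le\rho^2$. Taylor's theorem then gives

$$
z'-z=-J^{-1}G_I(z;c_{k-h_j})-J^{-1}\begin{pmatrix}\zeta\\0\end{pmatrix}+O^*(\rho^2).
$$

Expanding also $a_i(x')$ around $x$ for $i\in T\setminus I$, we obtain

$$
v_T'=\bar v+M\zeta+O^*(\rho^2), \tag{15}
$$

where $\bar v$ and $M$ are fixed by the conditioning. Explicitly, if $(d,q)=-J^{-1}(\zeta,0)$, then

$$
(M\zeta)_i=\begin{cases}q_i,&i\in T\cap I\\-\nabla a_i(x)^Td,&i\in T\setminus I.\end{cases}
$$

*Step 3: $M$ has a bounded right inverse.* Let $u\in\mathbb R^T$. Since $I\cup T\subseteq\mathcal A$, Assumption 2 provides $d$ with

$$
\|d\|\le\kappa\|u\|,\qquad\nabla a_I(x)d=0,\qquad-\nabla a_i(x)^Td=u_i\quad(i\in T\setminus I).
$$

Let $q_i=u_i$ on $T\cap I$ and $q_i=0$ on $I\setminus T$. Put $\zeta_u=-Wd-\nabla a_I(x)^Tq$, where $W$ is the upper left block of $J$. Then $J(d,q)=(-\zeta_u,0)$, so $M\zeta_u=u$. Moreover $\|\zeta_u\|\le\Gamma\|u\|$ for some $\Gamma=O^*(1)$.

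It follows that $\|u\|^2=(M^Tu)^T\zeta_u\le\Gamma\|M^Tu\|\|u\|$, that is, $MM^T\succeq\Gamma^{-2}\mathrm{Id}$. Hence the Gaussian vector $M\zeta$ has density at most $(\Gamma/\rho)^t$.

*Step 4: the union bound.* Since $\rho\le B^{-2}$, the error in (15) is at most $\ell'$. So $\mathcal E_{I,T}$ forces $M\zeta$ into a fixed cube of side $3\ell'=3\rho/B$. This has probability at most $(3\Gamma/B)^t$. Summing over the pairs and using $t\ge1$ gives

$$
\Pr[\mathcal E\mid\mathcal F_{k-h_j}]\le(3P^2\Gamma/B)^t\le P^{-3}. \qquad ∎
$$
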